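# Hogwild! Convergence Beyond 1/t: How Much Can Delay Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Hogwild! treat delay as a cost, and at best recover the $O(1/t)$ rate of serial stochastic gradient descent (SGD) on noisy strongly convex problems. Nguyen et al. (2018) allowed the delay $\tau(t)$ to grow almost like $\sqrt t$ and remarked that a long delay might even help. We determine how much it can help. We keep the i.i.d. samples, the update formula and the step sizes, and choose only which recent updates each read sees. For $\tau(t)\asymp t^\beta$ with $1/2<\beta<1$, hiding the updates that point downhill gives mean squared error $\Theta(1/\tau(t)^2)$. On finite sums this needs no additional gradient evaluations. No scheduler and no step sizes give a better order, and we find the optimal constant for a weighted norm of the gradient. If a visible update must stay visible, the best exponent stops growing at $4/3$.

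## 1. Introduction

Consider the stochastic program
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$
where $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$. When $\xi$ is uniform on $n$ training examples, it becomes
$$\min_{w\in\mathbb R^d}\ \Big\{F(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\}.\tag{2}$$
We use two assumptions from Nguyen et al. (2018). We need neither bounded gradients nor convex components.

**Assumption 1.** $F$ is $\mu$-strongly convex, with minimizer $w_*$.

**Assumption 2.** Every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.

In Hogwild! (Recht et al., 2011), each stochastic gradient is computed at a vector that may lack some of the last $\tau$ updates. Nguyen et al. (2018) proved $\mathbb E\|w_t-w_*\|^2=O(1/t)$ for delays up to about $\sqrt{t/\ln t}$. Their Remark 3 suggests that a large delay could aid convergence, because many gradients taken at similar points resemble one full gradient. It then argues that sampling noise leaves a rate such as $O(1/t)$. This raises a question about their recursion: *what is the fastest rate that a given delay permits?*

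Their example $f_1(w)=w^2/2$, $f_2(w)=w$ illustrates the answer. Even the minimizer of the average of the first $t$ sampled functions is at distance of order $t^{-1/2}$ from $w_*$. Now write each update immediately if it points away from $w_*$, and hold it back for $\lceil t^{0.6}\rceil$ iterations if it points toward $w_*$. Every update is still applied once, with its usual weight. Theorem 1 gives $\mathbb E|w_t-w_*|\sim 2t^{-0.6}$.

Other analyses match the serial stochastic rate under various delay models (Duchi et al., 2015; Stich et al., 2021; Mishchenko et al., 2022). Delays that depend on the samples have been studied as an obstacle, by Alistarh et al. (2018) and recently by Dahan et al. (2026). Mitliagkas et al. (2016) showed that random staleness acts like momentum on the mean iterate. For serial SGD, no step size sequence improves the order $1/t$ (Nguyen, Nguyen and van Dijk, 2019). Faster methods for (2) change the update (Le Roux et al., 2012; Johnson and Zhang, 2013) or the sampling (Gürbüzbalaban et al., 2021; Lu et al., 2022). We know of no earlier result in which delay alone improves the order of the stochastic error.

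### 1.1 Contribution

Let $\tau(t)\asymp t^\beta$. For every problem satisfying Assumptions 1–3, we find the supremum of the exponents $r$ for which some scheduler and some step sizes give $\mathbb E\|w_t-w_*\|^2=O(t^{-r})$.

| Delay | Any scheduler | Visible updates stay visible |
|---|---|---|
| $0\le\beta\le 1/2$ | $1$ | $1$ |
| $1/2<\beta<2/3$ | $2\beta$ | $2\beta$ |
| $2/3\le\beta<1$ | $2\beta$ | $4/3$ |

- We give an explicit scheduler with rate $1/\tau(t)^2$ under the usual step sizes, and compute its leading constant.
- We show that on (2) it can work from the gradient entries that Hogwild! computes anyway.
- We prove that its order is optimal over **all schedulers and all step sizes**. Its constant is optimal over all step sizes with $\eta_t\tau(t)\to0$.
- We prove that $4/3$ is the limiting exponent when visible updates stay visible.

### 1.2 Organization

Section 2 presents the recursion, the scheduler and its rate. Section 3 gives the lower bounds. All proofs are in the supplementary material.

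## 2. Hogwild! with Chosen Delays

### 2.1 Recursion

We use the general recursion of Nguyen et al. (2018). The support of $\nabla f(\cdot\,;\xi)$ is split into $d_\xi\le D$ parts. A diagonal 0/1 filter $S^\xi_u$ selects one part uniformly, and $D=1$ is ordinary Hogwild!. For i.i.d. pairs $(\xi_t,u_t)$, put
$$G_t(w)=d_{\xi_t}S^{\xi_t}_{u_t}\nabla f(w;\xi_t).$$
Then $\mathbb E G_t(w)=\nabla F(w)$, and $G_t$ is $\ell$-Lipschitz with $\ell=DL$. Given $w_0$ and deterministic step sizes $\eta_t>0$,
$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=G_t(\hat w_t),\qquad \hat w_t=w_t+\sum_{j\in W_t}\eta_j(I-\Sigma_{t,j})g_j.\tag{3}$$
Here $W_t=\{j\ge0:t-\tau(t)\le j<t\}$. The diagonal 0/1 mask $\Sigma_{t,j}$ marks the entries of update $j$ that read $t$ sees. This description of reads goes back to Mania et al. (2017) and Leblond et al. (2018). The iterate $w_t$ is what memory holds if sampling stops after $t$ iterations and all pending writes complete. Throughout,
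$$\tau(t)=\lceil\tau_0t^\beta\rceil,\qquad \tau_0>0,\quad 0\le\beta<1.$$

Let $\mathcal F_t$ be generated by $(\xi_j,u_j)_{j<t}$ and an independent seed. A **scheduler** is any choice of $\mathcal F_t$-measurable masks $\Sigma_{t,j}$. It may depend on the problem, but it cannot see the current sample or future ones. It is **irrevocable** if $\Sigma_{t+1,j}\ge\Sigma_{t,j}$ whenever both are defined. An irrevocable scheduler is a write buffer: it decides when each entry reaches memory, and $\hat w_t$ is the content of that memory.

Our remaining assumption on the problem concerns only the point $w_*$.

**Assumption 3.** The map $\nabla F$ is differentiable at $w_*$, with (symmetric) derivative $H$. All moments of $\nabla f(w_*;\xi)$ are finite, and $a_i:=\mathbb E|[\nabla f(w_*;\xi)]_i|>0$ for every $i$.

The moment condition always holds for (2). We write
$$\|y\|_a=\sum_i a_i|y_i|,\qquad v=\mathbb E\|G_t(w_*)\|^2=\mathbb E\big[d_\xi\|\nabla f(w_*;\xi)\|^2\big].$$

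### 2.2 Analysis

The first lemma says that moving the read uphill strengthens the pull toward $w_*$.

**Lemma 1.** *Let Assumptions 1–3 hold. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $w=w_*+x$ and all $\|e\|\le\delta$,*
$$\big|\langle x,\nabla F(w+e)-\nabla F(w)\rangle-\langle\nabla F(w),e\rangle\big|\le\varepsilon\|x\|(\|x\|+\|e\|).$$

We therefore hide the updates that point downhill. To recognize them we use the signs of an $\mathcal F_t$-measurable *guide* $q_t$. Section 2.3 constructs inexpensive guides.

**Assumption 4.** There is $\gamma>0$ such that $(\mathbb E\|q_t-\nabla F(w_t)\|^p)^{1/p}=O(t^{-\beta-\gamma})$ for every $p\ge2$.

> **Algorithm 1: Hogwild! with downhill updates hidden**
>
> For $t=0,1,2,\dots$:
>
> 1. For each $j\in W_t$, choose a vector $\sigma_{t,j}$, with $\operatorname{sign}(0)=1$.
>    - *Write variant:* $\sigma_{t,j}=\operatorname{sign}(q_j)$.
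>    - *Read variant:* $\sigma_{t,j}=\operatorname{sign}(q_t)$ if $t\notin\mathcal P$, and $\sigma_{t,j}=0$ if $t\in\mathcal P$.
> 2. Hide entry $i$ of update $j$ from read $t$ exactly when $[\sigma_{t,j}]_i[g_j]_i>0$.
> 3. Draw $(\xi_t,u_t)$ and apply (3).

The set $\mathcal P$ of *probe times* is deterministic, and is either empty or has gaps tending to infinity. At a probe time the read is exact. For the write variant we set $\mathcal P=\emptyset$.

The write variant is irrevocable, since it decides once whether to postpone an entry. The read variant can be realized by accumulating the positive and the negative updates of each position separately. One total is read fresh, and the other with delay $\tau(t)$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\mu t\eta_t\to\alpha\in[4,\infty)$. Run the read variant with $1/2<\beta<1$, or the write variant with $1/2<\beta<2/3$. Then*
$$\mathbb E\|w_t-w_*\|^2=\Theta\big(\tau(t)^{-2}\big),\qquad \lim_{t\to\infty}\tau(t)\,\mathbb E\|\nabla F(w_t)\|_a=v.$$
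*Moreover, $\|w_t-w_*\|=O(\ln t/\tau(t))$ with probability one.*

The theorem covers the step sizes $\eta_t=\alpha/(\mu(t+E))$ of Nguyen et al. (2018), both for constant $E$ and for $E=2\tau(t)$. The limit does not depend on $\alpha$.

**Remark 1.** The intuition is as follows. The hidden entries displace the read by order $\eta_t\tau$. This adds a drift of order $\eta_t^2\tau$ per iteration, which does not shrink as $w_t$ approaches $w_*$. The noise has variance of order $\eta_t^2$ per iteration, so the two balance at distance $1/\tau$. The displacement resembles the $\ell_\infty$ ascent step of sharpness-aware minimization (Foret et al., 2021). Bang-bang control of a diffusion is classical (Beneš et al., 1980).

### 2.3 Guides for Finite Sums

Let $\gamma=(1-\beta)/3$ and $\mathcal P_0=\{\lfloor k^{1/(1-\gamma)}\rfloor:k\ge0\}$. The gaps of $\mathcal P_0$ near $t$ have order $t^\gamma$. We borrow the table of SAG (Le Roux et al., 2012) and the snapshot of SVRG (Johnson and Zhang, 2013). Here they affect only the masks and are never added to an update.

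**Corollary 1.** *For problem (2) under Assumptions 1–3, Theorem 1 holds with either of the following guides.*

1. *Use the read variant with $\mathcal P=\mathcal P_0$. For each entry of each $\nabla f_i$, store the last value computed at a probe time, initially zero. Let $q_t$ be the average of the $n$ stored vectors. This needs no additional gradient evaluations.*
2. *Use either variant with $q_t=\nabla F(w_k)$, where $k=\max(\mathcal P_0\cap[0,t])$. This needs $o(t)$ additional evaluations in $t$ iterations.*

**Remark 2.** For the general problem (1), a guide is extra information. A scheduler that sees only the sampled gradients remains subject to the oracle lower bounds (Agarwal et al., 2012). For (2), SAG and SVRG converge linearly, so Algorithm 1 does not compete with them. Its purpose is to show what the unmodified recursion (3) can do.

## 3. Lower Bounds

### 3.1 Arbitrary Schedulers

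For a finite interval $I$ of iterations, let $A_I=\sum_{j\in I}\eta_j$ and $S_I=(\sum_{j\in I}\eta_j^2)^{1/2}$.

**Lemma 2.** *Under Assumptions 1–3 there is $c_0>0$ such that, for all $I$ and all $y,w\in\mathbb R^d$,*
$$\mathbb E\Big\|y-\sum_{j\in I}\eta_jG_j(w_*)\Big\|\ge c_0S_I,\tag{4}$$
$$\mathbb E\Big\|\sum_{j\in I}\eta_jG_j(w)\Big\|\ge c_0\big(S_I+A_I\|w-w_*\|\big).\tag{5}$$

**Lemma 3.** *Let Assumptions 1–3 hold. For any scheduler and step sizes, if $\mathbb E\|w_t-w_*\|\to0$, then $\sum_t(\mathbb E\|\hat w_t-w_*\|)^2=\infty$.*

Thus the reads of a convergent run never have mean squared error $O(t^{-1-\varepsilon})$. The gain in Theorem 1 appears only when the pending writes complete. The next theorem shows that this gain is the largest possible, even for a scheduler that knows $w_*$.

**Theorem 2.** *Let Assumptions 1–3 hold. For every scheduler and all step sizes:*

*(a)* $\displaystyle\limsup_{t\to\infty}\ \max\{\sqrt t,\tau(t)\}\,\mathbb E\|w_t-w_*\|>0.$

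*(b) If $\beta>1/2$ and $\eta_t\tau(t)\to0$, then* $\displaystyle\limsup_{t\to\infty}\ \tau(t)\,\mathbb E\|\nabla F(w_t)\|_a\ge v.$

### 3.2 Irrevocable Schedulers

A write buffer releases each entry only once. This limits how quickly the reads can move, however long the delay is.

**Theorem 3.** *Let Assumptions 1–3 hold. For every irrevocable scheduler, all step sizes and every $\varepsilon>0$,*
$$\limsup_{t\to\infty}\ t^{2/3+\varepsilon}\,\mathbb E\|w_t-w_*\|=\infty.$$

**Remark 3.** These results prove the table in Section 1.1. Theorems 2 and 3, with Jensen's inequality, bound the exponents from above. Hiding nothing gives exponent $1$ (Nguyen et al., 2018, Theorem 6). Theorem 1 gives exponent $2\beta$. For $\beta\ge2/3$, the write variant may use a shorter delay with exponent arbitrarily close to $2/3$, so it reaches every $r<4/3$.

## 4. Conclusion

Delays up to order $\sqrt t$, which include the range studied by Nguyen et al. (2018), cannot improve the order of convergence of Hogwild!. Longer delays can, and the best rate is exactly $1/\tau(t)^2$. For a write buffer the exponent is capped at $4/3$.

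Our results are asymptotic for a fixed problem. The lower bounds concern rates that hold for all large $t$, and do not cover step sizes tuned to a single horizon. We leave open whether a write buffer attains the endpoint $t^{-4/3}$.

---

# Supplementary Material

We write
$$x_t=w_t-w_*,\quad \hat x_t=\hat w_t-w_*,\quad e_t=\hat w_t-w_t,\quad g_t^*=G_t(w_*),$$
$$s_t=\tau_0t^\beta,\quad X_t=s_tx_t,\quad h_t=s_t\eta_t,\quad \rho_t=\sum_{j\in W_t}\eta_j,$$
and $\|Z\|_{(p)}=(\mathbb E\|Z\|^p)^{1/p}$. The $g_t^*$ are i.i.d. and centered, and $g_t^*$ is independent of $\mathcal F_t$. Since $\mathbb E|[g_t^*]_i|=a_i$,
$$\mathbb E(\pm[g_t^*]_i)_+=a_i/2,\qquad \|g_t-g_t^*\|\le\ell\|\hat x_t\|.\tag{6}$$
By induction, every iterate has finite moments of all orders. Positive constants $c,C$ may change from line to line and do not depend on time.

## A. Review of Useful Theorems

**Lemma 4** (Ricard and Xu, 2016; Huang et al., 2022). *Let $p\ge2$, and let $Y,Z$ be random vectors with finite $p$-th moments and $\mathbb E[Z\mid Y]=0$. Then*
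$$\|Y+Z\|_{(p)}^2\le\|Y\|_{(p)}^2+(p-1)\|Z\|_{(p)}^2.$$
*In particular, martingale differences satisfy $\|\sum_jZ_j\|_{(p)}^2\le(p-1)\sum_j\|Z_j\|_{(p)}^2$.*

**Lemma 5.** *For all $B,\varepsilon>0$,*
$$\liminf_{h\downarrow0}\ \mathbb P\Big(\max_{k\le\lceil B/h^2\rceil}h\Big\|\sum_{j<k}g_j^*\Big\|\le\varepsilon\Big)>0.$$

Lemma 5 follows from Donsker's theorem, because a possibly degenerate Brownian motion stays in an open ball about its starting point during $[0,B]$ with positive probability.

## B. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Choose $r>0$ so that $\|\nabla F(w_*+y)-Hy\|\le\varepsilon\|y\|/2$ for $\|y\|\le2r$. Put $\delta=\min\{r,\varepsilon r/(2L)\}$.

If $\|x\|\le r$, replace each gradient by its linearization. The linear terms cancel because $H$ is symmetric, and the errors total at most $\varepsilon\|x\|(\|x\|+\|e\|)$. If $\|x\|>r$, the left side is at most $2L\|x\|\|e\|\le\varepsilon\|x\|^2$. ∎

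**Proof of Lemma 2.** Let $M=\sum_{j\in I}\eta_jg_j^*$. Then $\mathbb E\|M\|^2=vS_I^2$, and $\mathbb E\|M\|^4\le CS_I^4$ by Lemma 4. Hölder's inequality gives $\mathbb E\|M\|\ge cS_I$. By Jensen's inequality $\|y\|\le\mathbb E\|y-M\|$, so $\mathbb E\|M\|\le2\mathbb E\|y-M\|$. This proves (4).

The left side of (5) is at least $cS_I-\ell A_I\|w-w_*\|$. It is also at least $A_I\|\nabla F(w)\|\ge\mu A_I\|w-w_*\|$. A suitable convex combination of these bounds gives (5). ∎

**Proof of Lemma 3.** Suppose the series converges. Choose $t$ with $\ell^2\sum_{j\ge t}(\mathbb E\|\hat x_j\|)^2\le c_0^2/4$. For $I=[t,T)$, apply (4) conditionally on $\mathcal F_t$, then (6) and Cauchy–Schwarz:
$$\mathbb E\|x_T\|\ge c_0S_I-\ell\sum_{j\in I}\eta_j\mathbb E\|\hat x_j\|\ge\frac{c_0}2S_I\ge\frac{c_0}2\eta_t.$$
This holds for all $T>t$, which contradicts $\mathbb E\|x_T\|\to0$. ∎

## C. Analysis for Algorithm 1

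In this section $\beta>1/2$ and $\mu t\eta_t\to\alpha\ge4$. Hence
$$\rho_t\sim h_t\asymp t^{\beta-1},\qquad 1/s_t=o(h_t),\qquad 1/t=o(h_t^2).$$

### C.1 Preliminary Bounds

**Lemma 6.** *For any scheduler and $p\ge2$, we have $\|x_t\|_{(p)}+\|\hat x_t\|_{(p)}=O(\rho_t)$. Moreover, for $t/2\le j\le t$,*
$$\|w_t-w_j\|_{(p)}\le C\big(\sqrt{t-j}+(t-j)\rho_t\big)/t.\tag{7}$$

*Proof.* Let $r_t=\|x_t\|_{(p)}$ and $B_t=\max\{1,r_0,\dots,r_t\}$. By (3) and (6),
$$\|e_t\|_{(p)}\le C\rho_t\big(1+\max_{j<t}\|\hat x_j\|_{(p)}\big).$$
As $\rho_t\to0$, induction gives $\|\hat x_t\|_{(p)}\le CB_t$. Thus $\|e_t\|_{(p)}\le C\rho_tB_t$ and $\|g_t\|_{(p)}\le CB_t$.

For large $t$, Assumptions 1 and 2 give $\|x_t-\eta_t\nabla F(w_t)\|^2\le(1-\frac32\mu\eta_t)\|x_t\|^2$. By Lemma 4 and Young's inequality,
$$r_{t+1}^2\le\|x_t-\eta_t\nabla F(\hat w_t)\|_{(p)}^2+C\eta_t^2B_t^2\le(1-\mu\eta_t)r_t^2+C(\eta_t\rho_t^2+\eta_t^2)B_t^2.$$
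The right side is eventually at most $B_t^2$, so $B_t$ is bounded. Hence $r_{t+1}^2\le(1-3/t)r_t^2+Ct^{2\beta-3}$ for large $t$, and induction gives $r_t^2=O(t^{2\beta-2})$. The bound on $\hat x_t$ follows.

For (7), split each $g_k$ into $\nabla F(\hat w_k)$ and a martingale difference, and apply Lemma 4 to the latter. ∎

**Lemma 7.** *In the setting of Theorem 1, define $[e_t^\circ]_i=\frac{a_i}2\sum_{j\in W_t}\eta_j[\sigma_{t,j}]_i$ and $z_t=e_t-e_t^\circ$. There are $\gamma'>0$ and $\mathcal F_t$-measurable $\delta_t\ge0$ such that, for every $p\ge2$,*
$$\|z_t\|_{(p)}=O(\rho_tt^{-\gamma'}),\qquad\|\delta_t\|_{(p)}=O(t^{-\gamma'}/s_t),$$
*and, for $t\notin\mathcal P$,*
$$\langle\nabla F(w_t),e_t^\circ\rangle\ge\rho_t\big(\tfrac12\|\nabla F(w_t)\|_a-\delta_t\big).\tag{8}$$

*Proof.* Fix a position and drop its index. Then $e_t=\sum_{j\in W_t}\eta_j\sigma_{t,j}(\sigma_{t,j}g_j)_+$. By (6) and Lemma 6, replacing $g_j$ by $g_j^*$ changes this by $O(\rho_t^2)$ in $\|\cdot\|_{(p)}$. What remains of $z_t$ is
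$$\sum_{j\in W_t}\eta_j\sigma_{t,j}\big((\sigma_{t,j}g_j^*)_+-a/2\big).$$
In the write variant this is a sum of martingale differences. In the read variant it is zero or one of the two centered sums with $\sigma_{t,j}\equiv1$ and $\sigma_{t,j}\equiv-1$. In both cases Lemma 4 bounds it by $O(\rho_t/\sqrt{\tau(t)})$.

For real $y,q$ we have $y\operatorname{sign}(q)\ge|y|-2|q-y|$. In the read variant this gives (8) with $\delta_t=\|q_t-\nabla F(w_t)\|_a$, and Assumption 4 applies. In the write variant it gives (8) with
$$\delta_t=\rho_t^{-1}\sum_{j\in W_t}\eta_j\|q_j-\nabla F(w_t)\|_a.$$
By Assumption 4 and (7), $\|\delta_t\|_{(p)}=O(t^{-\beta-\gamma}+t^{\beta/2-1}+t^{2\beta-2})$. All three exponents are below $-\beta$ when $\beta<2/3$. ∎

### C.2 Proof of Theorem 1: The Rate

We use an exponential drift argument in the manner of Hajek (1982). Define
$$\Omega_t=\{\|x_t\|\le1,\ \|z_t\|\le\rho_t/\ln t,\ \delta_t\le1/s_t\}\in\mathcal F_t,\qquad\Omega_t'=\{h_t\|g_t^*\|\le1\}.$$
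By Lemmas 6 and 7, Assumption 3 and Markov's inequality, both events fail with probability $O(t^{-k})$ for every $k$.

Let $\chi_t=\mathbf 1\{t\notin\mathcal P\}$ and let $t$ be large. Apply Lemma 1 to $e_t^\circ$ with a small fixed $\varepsilon$, and use (8) and $\|\nabla F(w_t)\|_a\ge c\|x_t\|$. Since $e_t=0$ at probe times, on $\Omega_t$ we get
$$\langle x_t,\nabla F(\hat w_t)\rangle\ge\frac\mu2\|x_t\|^2+\chi_t\rho_t\big(c\|x_t\|-1/s_t\big).$$

The increment of $X_t$ is
$$\Delta_t=X_{t+1}-X_t=b_tX_t-s_{t+1}\eta_tg_t,\qquad 0\le b_t=\frac{s_{t+1}}{s_t}-1\le\frac1t.\tag{9}$$
Eventually $\mu\eta_t/2\ge1/t$. Therefore, on $\Omega_t$,
$$\mathbb E[\langle X_t,\Delta_t\rangle\mid\mathcal F_t]\le h_t^2(2-c_1\chi_t\|X_t\|),\qquad\|\Delta_t\|\le Ch_t(1+\|g_t^*\|),$$
for a constant $c_1>0$.

Let $V_t=(1+\|X_t\|^2)^{1/2}$ and $y_t=V_{t+1}-V_t$. Then $|y_t|\le\|\Delta_t\|$ and $y_t\le(2\langle X_t,\Delta_t\rangle+\|\Delta_t\|^2)/(2V_t)$. On $\Omega_t\cap\Omega_t'$ the variable $y_t$ is bounded by a constant. For small $\theta\in(0,1]$ we thus have, on $\Omega_t$,
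$$e^{\theta y_t}\mathbf 1_{\Omega_t'}\le1+\theta y_t+\theta^2y_t^2,$$
because the right side is always positive. Using $\|X_t\|\ge V_t-1$,
$$\mathbb E[e^{\theta y_t}\mathbf 1_{\Omega_t'}\mid\mathcal F_t]\le1+\theta h_t^2\big(C/V_t+C\theta-c_1\chi_t\big).$$
Fix $\theta$ with $C\theta\le c_1/4$ and put $U_t=e^{\theta V_t}$. Since $CU_t/V_t\le c_1U_t/4+C'$ for a constant $C'$, on $\Omega_t$ we have
$$\mathbb E[U_{t+1}\mathbf 1_{\Omega_t'}\mid\mathcal F_t]\le e^{-\theta c_1h_t^2(\chi_t-1/2)}U_t+Ch_t^2.\tag{10}$$

The gaps of $\mathcal P$ tend to infinity. So on every interval of iterations, $\sum h_j^2(\chi_j-\frac12)\ge\frac14\sum h_j^2-C$.

For large $T$, let $t_0=\lceil T^{\beta-1/2}\rceil$ and $\mathcal G_T=\bigcap_{t_0\le t<T}(\Omega_t\cap\Omega_t')$. On $\Omega_{t_0}$ we have $U_{t_0}\le e^{1+s_{t_0}}$. Iterating (10) gives
$$\mathbb E[U_T\mathbf 1_{\mathcal G_T}]\le C\exp\Big(s_{t_0}-c\sum_{t_0\le j<T}h_j^2\Big)+C\sum_{t_0\le k<T}h_k^2\exp\Big(-c\sum_{k<j<T}h_j^2\Big).$$
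The first term tends to zero, since $s_{t_0}=O(T^{\beta-1/2})$ while the sum has order $T^{2\beta-1}$. The second is bounded by comparison with $\int_0^\infty e^{-cu}\,du$.

Also $\mathbb P(\mathcal G_T^c)=O(T^{-k})$ for every $k$. Using Lemma 6 and Cauchy–Schwarz on $\mathcal G_T^c$, we conclude that
$$\sup_t\|X_t\|_{(p)}<\infty\quad\text{for every }p.\tag{11}$$
This is the upper bound on the mean squared error. Finally, $\mathbb P(\|X_T\|>(2/\theta)\ln T)=O(T^{-2})$, so the Borel–Cantelli lemma gives the almost sure rate.

### C.3 Proof of Theorem 1: The Constant

Put
$$\mathcal C=\{\tfrac12H\operatorname{diag}(a)\sigma:\sigma\in[-1,1]^d\},\qquad\Phi(y)=\max_{\nu\in\mathcal C}\langle\nu,y\rangle=\tfrac12\|Hy\|_a.$$
Then $\Phi$ is a norm, and $\nu(y)=\frac12H\operatorname{diag}(a)\operatorname{sign}(Hy)$ attains the maximum.

The ratio $\|\nabla F(w_*+y)-Hy\|/\|y\|$ is bounded and tends to zero with $y$. By (11) and Lemma 6 with $p=4$,
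$$\|s_t\nabla F(w_t)-HX_t\|_{(2)}\to0,\qquad\|\nabla F(\hat w_t)-H\hat x_t\|_{(2)}=o(\rho_t).\tag{12}$$
It therefore suffices to prove $2\mathbb E\Phi(X_T)\to v$. This also gives the lower bound on the mean squared error.

Fix $B\ge1$, $\varepsilon>0$ and an integer $m\ge1$. Let $h=h_T$ and $K=\lceil B/h^2\rceil=o(T)$. Take an integer $k\in[mK,2mK]$ and put $t_0=T-k$. Below, $C$ is independent of $B,\varepsilon,m$. Each $o(\cdot)$ refers to $T\to\infty$ and is uniform in $k$ and in $t\in[t_0,T]$.

**Step 1: a simpler recursion.** Let $\nu_t=He_t^\circ/\rho_t\in\mathcal C$. By (9),
$$\Delta_t+h^2\nu_t+hg_t^*=\big[b_tX_t-s_{t+1}\eta_t\nabla F(\hat w_t)+h^2\nu_t\big]+\big[hg_t^*-s_{t+1}\eta_t(g_t-\nabla F(\hat w_t))\big].$$
We have $H\hat x_t=\rho_t\nu_t+Hx_t+Hz_t$. By (11), (12) and Lemma 7, the first bracket is $o(h^2)$ in $\|\cdot\|_{(2)}$. The second is a martingale difference of size $o(h)$. Since $kh^2$ is bounded, the process
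$$X'_{t_0}=X_{t_0},\qquad X'_{t+1}=X'_t-h^2\nu_t-hg_t^*$$
satisfies $\|X'_t-X_t\|_{(2)}=o(1)$.

Let $\kappa_t=\Phi(X'_t)-\langle\nu_t,X'_t\rangle\ge0$. By (8) and (12), $\mathbb E\kappa_t=o(1)$ for $t\notin\mathcal P$. At the $o(k)$ probe times, $\mathbb E\kappa_t$ is bounded. Hence
$$R:=2h^2\sum_{t=t_0}^{T-1}\kappa_t+4kh^4\max_{\nu\in\mathcal C}\|\nu\|^2\quad\text{satisfies}\quad\mathbb ER=o(1).$$

**Step 2: a reference chain.** Let $Y_{t_0}=0$ and $Y_{t+1}=Y_t-h^2\nu(Y_t)-hg_t^*$. The definition of $\Phi$ gives $\langle\nu_t-\nu(Y_t),X'_t-Y_t\rangle\ge-\kappa_t$. Expanding squares,
$$\|X'_{t'}-Y_{t'}\|^2\le\|X'_t-Y_t\|^2+R\qquad(t_0\le t\le t'\le T).\tag{13}$$
Taking $t=t_0$ shows that $\mathbb E\|X'_{t'}\|^2+\mathbb E\|Y_{t'}\|^2\le C$ for all these $t'$, once $T$ is large.

**Step 3: the two processes meet.** Split $[t_0,t_0+mK)$ into $m$ blocks of length $K$. Call a block *quiet* if all partial sums of $hg_j^*$ from its start have norm at most $\varepsilon$. Blocks are quiet independently, each with probability $\pi$. By Lemma 5, $\pi\ge\pi_0(B,\varepsilon)>0$ for large $T$.

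Let $Q_l$ be the value of $\|X'\|^2+\|Y\|^2$ at the start of block $l$. It is independent of whether that block is quiet.

In a quiet block, let $Z_t$ be $X'_t$ plus the partial sum just described. Then $Z_{t+1}=Z_t-h^2\nu_t$, so
$$\|Z_{t+1}\|^2\le\|Z_t\|^2-2h^2\big(\Phi(X'_t)-\kappa_t-C\varepsilon\big)+h^4\|\nu_t\|^2.$$
The same holds for $Y$ with $\kappa_t$ replaced by zero. Summing over the block and using $Kh^2\ge B$, we find a time in it at which $\Phi(X'_t)+\Phi(Y_t)\le Q_l/B+R+C\varepsilon$. By (13), every quiet block $l$ therefore gives
$$\|X'_T-Y_T\|\le C(Q_l/B+R+\varepsilon)+\sqrt R.$$

When at least $m\pi/2$ blocks are quiet, average this bound over them, and note that $\mathbb E\sum_{l\text{ quiet}}Q_l\le Cm\pi$. The complementary event has probability at most $4/(m\pi_0)$ by Chebyshev's inequality, and on it we use Cauchy–Schwarz. This yields
$$|\mathbb E\Phi(X_T)-\mathbb E\Phi(Y_T)|\le C\big(B^{-1}+\varepsilon+(m\pi_0)^{-1/2}\big)+o(1).\tag{14}$$

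**Step 4: averaging.** The vector $Y_T$ has the law of $Y^{(k)}$, the $k$-th state of the reference chain started at zero. This chain satisfies
$$\mathbb E\|Y^{(k+1)}\|^2-\mathbb E\|Y^{(k)}\|^2=h^2\big(v-2\mathbb E\Phi(Y^{(k)})\big)+O(h^4).$$
Average over $mK\le k<2mK$, and use Step 2 and (14):
$$|v-2\mathbb E\Phi(X_T)|\le C\big(B^{-1}+\varepsilon+(m\pi_0)^{-1/2}\big)+o(1).$$
Let $T\to\infty$, then $m\to\infty$, and finally $B\to\infty$ and $\varepsilon\to0$. ∎

### C.4 Proof of Corollary 1

Lemma 6 holds for any scheduler, so we may use it to verify Assumption 4. Recall that $1-\beta=3\gamma$.

For the second guide, $t-k=O(t^\gamma)$. By (7) the error is $O(t^{\gamma-1})=O(t^{-\beta-2\gamma})$ in every $\|\cdot\|_{(p)}$.

For the first guide, each probe refreshes a given entry in the support of $\nabla f_i$ with probability at least $1/(nD)$, independently of other probes. The last $t^{2\gamma}$ iterations contain at least $ct^\gamma$ probes. So they refresh all entries, except with probability at most $nd\,e^{-ct^\gamma}$. Reads at probes are exact, so when all entries are refreshed,
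$$\|q_t-\nabla F(w_t)\|\le C\sum_{t-t^{2\gamma}\le j<t}\eta_j\|g_j\|.$$
This is $O(t^{2\gamma-1})=O(t^{-\beta-\gamma})$ in every $\|\cdot\|_{(p)}$. On the exceptional event the error is at most $C(1+\sum_{j\le t}\|x_j\|)$. Its moments grow polynomially, so that event contributes negligibly by Cauchy–Schwarz. ∎

## D. Analysis for the Lower Bounds

The step sizes are now arbitrary positive numbers.

### D.1 Proof of Theorem 2

A scheduler for one delay is also a scheduler for any longer delay, so we may assume $\beta\ge1/2$.

If (a) fails, then $s_t\mathbb E\|x_t\|\to0$. Applying (5) to one iteration, conditionally on $\mathcal F_t$, gives $c_0\eta_t\le\mathbb E\|x_{t+1}-x_t\|$. Hence $h_t\to0$. Both parts therefore follow once we rule out the situation
$$h_t\to0,\qquad v':=\limsup_t s_t\mathbb E\|\nabla F(w_t)\|_a<v,\qquad v'=0\text{ if }\beta=\tfrac12.$$
Assume it holds. Then $\mathbb E\|X_t\|$ is bounded. Fix $\varepsilon>0$ with $v-2\varepsilon>(v'+\varepsilon)(1+\varepsilon)$.

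Define $\bar h_t^2=\tau(t)\sum_{j\in W_t}\eta_j^2$, so that $\rho_t\le\bar h_t\to0$. An index $j$ belongs to at most $(1+o(1))\tau(j)$ windows $W_t$, and $\tau(t)\sim\tau(j)$ for each of them. Thus
$$\sum_{t\le T}\bar h_t^2\le(1+\varepsilon)\sum_{t\le T}h_t^2+C.\tag{15}$$

**Step 1: how far a read can move.** We have
$$\mathbb E\|e_t\|\le C\rho_t\big(1+\max_{j<t}\mathbb E\|\hat x_j\|\big).$$
By induction $\mathbb E\|\hat x_t\|$ is bounded, and so
$$\mathbb E\|\hat x_t\|\le\mathbb E\|x_t\|+C\rho_t\to0.\tag{16}$$

For any masks, $[e_t]_i$ lies between $-\sum_{j\in W_t}\eta_j(-[g_j]_i)_+$ and $\sum_{j\in W_t}\eta_j([g_j]_i)_+$. By (6) and (16), each of the two sums differs from $\rho_ta_i/2$ by at most $o(\rho_t)+C\bar h_t/\sqrt{\tau(t)}$ in mean absolute value. We can thus write $e_t=e_t^\circ+z_t$ with $|[e_t^\circ]_i|\le\rho_ta_i/2$ and $\mathbb E\|z_t\|=o(\bar h_t)$. For large $t$, Lemma 1 gives
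$$\langle x_t,\nabla F(\hat w_t)\rangle\le2L\|x_t\|^2+\frac{\rho_t}2\|\nabla F(w_t)\|_a+o(\rho_t)\|x_t\|+L\|x_t\|\|z_t\|,\tag{17}$$
where the factor $o(\rho_t)$ is deterministic.

**Step 2: a potential of linear growth.** For $K>0$ let
$$\psi(y)=2K\big(\sqrt{K^2+\|y\|^2}-K\big),\qquad\lambda(r)=\frac K{\sqrt{K^2+r^2}}.$$
With $r=\|y\|$, direct calculation gives
$$\nabla\psi(y)=2\lambda(r)y,\qquad\nabla^2\psi(y)\succeq2\lambda(r)^3I,$$
$$\lambda(r)r\le K,\qquad\lambda(r)r^2\le\psi(y)\le2Kr,\qquad\lambda(r)^3\ge1-3r/K.$$
So $\Psi_t=\mathbb E\psi(X_t)$ is bounded. Also $\Psi_t/s_t^2=o(1/t)$, because either $\beta>1/2$ or $\Psi_t\to0$.

Since $s_tx_{t+1}=X_t-h_tg_t$, Taylor's theorem gives
$$\psi(s_tx_{t+1})\ge\psi(X_t)-2h_t\lambda(\|X_t\|)\langle X_t,g_t\rangle+h_t^2\|g_t\|^2\lambda(\|X_t\|+h_t\|g_t\|)^3.\tag{18}$$

For any $M>0$, the mean of the last term is at least
$$h_t^2\Big(\mathbb E\min\{\|g_t\|^2,M\}-\frac{3M}K\,\mathbb E\big[\|X_t\|+h_t\|g_t\|\big]\Big).$$
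By (6) and (16), $\mathbb E\|g_t-g_t^*\|\to0$. Choosing first $M$ and then $K$ large makes this at least $(v-\varepsilon)h_t^2$ for large $t$.

By (17) and Young's inequality, for large $t$,
$$2h_t\mathbb E\big[\lambda(\|X_t\|)\langle X_t,g_t\rangle\big]\le\frac{4Lh_t\Psi_t}{s_t}+(v'+\varepsilon)h_t\bar h_t\le\varepsilon h_t^2+\frac{\Psi_t}{4t}+\frac{v'+\varepsilon}2(h_t^2+\bar h_t^2).$$

Finally, $\psi$ is convex with $\psi(0)=0$, so
$$\psi(s_tx_{t+1})\le\frac{s_t}{s_{t+1}}\psi(X_{t+1})\le\Big(1-\frac1{2(t+1)}\Big)\psi(X_{t+1}).$$

**Step 3: summation.** Inserting these three bounds into (18) gives, for large $t$,
$$\Psi_{t+1}-\Psi_t\ge\frac{\Psi_{t+1}}{2(t+1)}-\frac{\Psi_t}{4t}+(v-2\varepsilon)h_t^2-\frac{v'+\varepsilon}2(h_t^2+\bar h_t^2).$$
Sum over $t$, and use (15), the choice of $\varepsilon$ and the boundedness of $\Psi_t$. We obtain $\sum_t\Psi_t/t<\infty$ and $\sum_th_t^2<\infty$. By (15), also $\sum_t\rho_t^2<\infty$.

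As $\mathbb E\|X_t\|$ is bounded, Jensen's inequality gives $\Psi_t\ge c(\mathbb E\|X_t\|)^2\ge ct(\mathbb E\|x_t\|)^2$. By (16), $\sum_t(\mathbb E\|\hat x_t\|)^2<\infty$. This contradicts Lemma 3. ∎

### D.2 Proof of Theorem 3

Suppose $\mathbb E\|x_t\|=O(t^{-2/3-\varepsilon})$. We show that the path has finite expected length, and then that such a path cannot converge to $w_*$ almost surely.

**Step 1: finite length.** Let $\Lambda(T)=1+\sum_{j<T}\eta_j\mathbb E\|g_j\|_1$, where $\|\cdot\|_1$ is the $\ell_1$ norm. Fix $T$ and write $\Lambda=\Lambda(2T)$. Each entry of each update enters the reads once and then stays, so
$$\sum_{j<2T}\mathbb E\|\hat w_{j+1}-\hat w_j\|\le\Lambda.$$

Fix $K\ge1$ with $\ell K^{-3/2}\le c_0/2$, and let $k=\lceil KT^{1/3}\Lambda^{2/3}\rceil$. Group the indices $j\in[T,2T)$ by the pair
$$\Big(\Big\lfloor\frac{k(j-T)}T\Big\rfloor,\ \Big\lfloor\frac k\Lambda\sum_{T\le i<j}\mathbb E\|\hat w_{i+1}-\hat w_i\|\Big\rfloor\Big).$$
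Both components are nondecreasing, so there are at most $2k$ groups, each an interval $I=[t,t')$. In each group, $|I|-1\le T/k$ and $\mathbb E\|\hat w_j-\hat w_t\|\le\Lambda/k$. By Cauchy–Schwarz over the indices $j>t$,
$$\sum_{j\in I}\eta_j\mathbb E\|g_j-G_j(\hat w_t)\|\le\ell\,\frac\Lambda k\sqrt{\frac Tk}\,S_I\le\frac{c_0}2S_I.\tag{19}$$

Apply (5) conditionally on $\mathcal F_t$ with $w=\hat w_t$, and use (19):
$$c_0\big(S_I/2+A_I\mathbb E\|\hat x_t\|\big)\le\mathbb E\|x_{t'}-x_t\|\le CT^{-2/3-\varepsilon}.$$
Using (19) again, together with $A_I\le|I|^{1/2}S_I$,
$$\sum_{j\in I}\eta_j\mathbb E\|g_j\|\le CA_I+\ell A_I\mathbb E\|\hat x_t\|+\frac{c_0}2S_I\le C|I|^{1/2}T^{-2/3-\varepsilon}.$$
Summing over the groups gives
$$\Lambda(2T)-\Lambda(T)\le C\sqrt{kT}\,T^{-2/3-\varepsilon}\le CT^{-\varepsilon}\Lambda(2T)^{1/3}.$$
Thus $\Lambda(2T)\le\Lambda(T)/(1-CT^{-\varepsilon})$ for large $T$. Iterating along powers of two shows that $\Lambda$ is bounded.

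Consequently $x_t$ converges almost surely, and its limit is zero. Since $\mathbb E\|g_j\|\ge c_0$ by (5), we also have $\sum_j\eta_j<\infty$.

**Step 2: the remaining noise cannot be corrected.** For large $T$ put
$$A=\sum_{j\ge T}\eta_j,\qquad M=\sum_{j\ge T}\eta_jg_j^*,\qquad\Gamma=\sum_{j\ge T}\eta_j\|g_j^*\|,$$
$$\Theta=\sum_{j\ge T}\eta_j\|g_j\|,\qquad R=\|x_T\|+\sum_{T/2\le j<T}\eta_j\|g_j\|.$$
All of these are finite almost surely. As $T\to\infty$, both $A$ and $\mathbb ER$ tend to zero.

For $j\ge T$ we have $\tau(j)\le j/2$, so $\|\hat x_j\|\le R+\Theta$. By (6), $\Theta\le\Gamma+\ell A(R+\Theta)$. Once $\ell A\le1/2$, this gives $R+\Theta\le2(R+\Gamma)$. Since $x_T=\sum_{j\ge T}\eta_jg_j$, it follows that
$$\|x_T-M\|\le2\ell A(R+\Gamma)\quad\text{almost surely.}\tag{20}$$

By (6), there are $b,K_1>0$ such that, for each sign, the event $\{\pm[g_j^*]_1\ge4b,\ \|g_j^*\|\le K_1\}$ has positive probability. Impose it for all $T\le j<T'$. Choose $T'$ so large that $\sum_{T\le j<T'}\eta_j\ge A/2$ and, by Markov's inequality, $\sum_{j\ge T'}\eta_j\|g_j^*\|\le bA$ with positive probability. This shows that both events
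$$\mathcal E_\pm=\{\pm[M]_1\ge bA,\ \Gamma\le2K_1A\}$$
have positive probability. They are independent of $\mathcal F_T$.

For large $T$, the event $\{2\ell(R+2K_1A)<b\}\in\mathcal F_T$ has positive probability. So does its intersection with $\{[x_T]_1\le0\}$ or with $\{[x_T]_1\ge0\}$. Intersect further with $\mathcal E_+$ in the first case and with $\mathcal E_-$ in the second. With positive probability we then have
$$\|x_T-M\|\ge bA>2\ell A(R+\Gamma),$$
which contradicts (20). ∎
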